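# The Limits of Momentum: Optimal Rates without Averaging for Stochastic Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-smooth stochastic convex minimization, factorial power momentum removes the need for averaging: the points at which gradients are evaluated converge at the optimal $n^{-1/2}$ rate. We determine how far this extends to the duality gap of convex-concave problems, where averaging also gives $n^{-1/2}$. No method has query points that converge faster than $n^{-2/5}$ in mean, or $n^{-1/3}$ in root mean square, even on bilinear problems. We construct methods that attain both rates up to one logarithmic factor. We also find the optimal trade-off between the rate of the query points and that of a separate output.

## 1 Introduction

We study the saddle-point problem
$$\min_{x\in X}\max_{y\in Y}\phi(x,y),$$
where $\phi$ is convex in $x$, concave in $y$ and possibly non-smooth, and $C=X\times Y$ is compact and convex. The error of $w=(x,y)$ is its duality gap
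$$\mathrm{Gap}(w)=\max_{y'\in Y}\phi(x,y')-\min_{x'\in X}\phi(x',y).$$
At step $k$ a method chooses a *query point* $w_k\in C$ and receives an unbiased estimate $g_k$ of $(\nabla_x\phi,-\nabla_y\phi)$ there. Stochastic gradient descent (SGD) with this field achieves a gap of order $n^{-1/2}$ at the *average* of its query points (Nemirovski et al., 2009). The dual averaging bound of Nesterov (2009), refined with factorial powers by Defazio and Gower (2020, Theorem 8), also certifies an average.

When $Y$ is a single point the problem is convex minimization, and no separate average is needed. Defazio and Gower (2020, Theorem 3) analyze SGD with momentum in the form
$$z_{k+1}=\Pi_C(z_k-\eta_kg_k),\qquad w_{k+1}=(1-c_{k+1})w_k+c_{k+1}z_{k+1}.\tag{1}$$
With half-factorial step sizes, every query point has expected error $O(n^{-1/2})$. Related guarantees are due to Nesterov and Shikhman (2015) and Cutkosky (2019).

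In this work we ask whether some choice of parameters, or some other method, can remove the averaging from the duality gap bound as well. The answer is that removing it costs a polynomial factor, and we identify that factor.

**Contributions**

1. We prove that the query points of any method converge no faster than $n^{-2/(4+p)}$ in $L^p$, for $1\le p\le2$. See rows 3 and 4 of Table 1.
2. We show that the $n^{-1/3}$ limit for $p=2$ persists under bounded additive noise.
3. We give a two-sequence method, with one gradient call per step, that attains $n^{-1/3}\log n$ on non-smooth problems. A randomized variant attains the optimal exponent for every $p\in[1,2]$.
4. We determine the trade-off between query points and outputs. If the output converges at rate $n^{-1/2}$, the best root mean square exponent for the query points is $1/4$.

| Problem | Point | Error | Earlier rate | Our rate | Our lower bound |
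|---|---|---|---|---|---|
| Minimization | query | mean | $n^{-1/2}$ | | |
| Saddle point | average | mean | $n^{-1/2}$ | | |
| Saddle point | query | mean | $n^{-1/3}$ | $n^{-2/5}\log n$ | $n^{-2/5}$ |
| Saddle point | query | root mean square | $n^{-1/4}$ | $n^{-1/3}\log n$ | $n^{-1/3}$ |

*Table 1: Dimension-free any-time rates. The earlier rates in rows 3 and 4 are the best we know for this setting. They follow by applying the conversion of Fiegel et al. (2025) to averaged SGD, see Section 4.1.*

## 2 Convergence at the Query Points

A *method* is any measurable, possibly randomized, rule that chooses $w_k\in C$ from the earlier answers $g_1,\dots,g_{k-1}$. After $n$ calls it may also report an *output* $\hat w_n\in C$. We impose no span or memory restriction. In particular, (1) is covered for all step sizes and momentum constants.

A guarantee for a single query fixed in advance says little, since a method could spend that query on its average. Our upper bounds therefore hold for all $n$. Our lower bounds concern sums over the first $n$ queries, and they hold even when $n$ is known.

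### 2.1 Notation and Assumptions

The set $C$ contains $0$ and has Euclidean diameter at most $R$. A call at $w\in C$ returns only the vector $g(w,\xi)$, for a fresh independent sample $\xi$. We assume that
$$F(w):=\mathbb E\,g(w,\xi)\in\partial_x\phi(w)\times\partial_y(-\phi)(w),\qquad \mathbb E\|g(w,\xi)\|^2\le G^2.$$
The method knows $C$, $R$ and $G$. Rescaling an instance multiplies the gap in proportion to $RG$, so we may fix these two constants as convenient.

We write $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. Bilinear functions may include linear terms. In our upper bounds, $O(\cdot)$ hides only absolute constants. The longer proofs are in the appendix.

## 3 From Minimization to Saddle Points

A bilinear problem can require $m$ successive discoveries before accuracy $1/m$ is possible. In the example below, a query with gap $\Gamma$ produces a signal of size at most about $\Gamma$ in the next unknown direction. Noise hides that signal for about $\Gamma^{-2}$ calls, so accurate queries carry little information.

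**Theorem 1.** *For all integers $m,n\ge1$ and every method, there is a bilinear instance with $R=G=3$ on which at least one of the following holds.*

*(a) With probability at least $1/3$, all of $w_1,\dots,w_n,\hat w_n$ have gap at least $1/(2m)$.*

*(b) $\sum_{k=1}^n\mathbb E\min\{\mathrm{Gap}(w_k)^2,1/m\}\ge m/8$.*

*Proof.* **The function.** Let $a=m^{-1/2}$ and $\tau=(24mn)^{-1/2}$, and let $N$ be a large integer. Let $X$ consist of the non-negative $m\times N$ matrices whose row sums are at most $a$. Let $Y$ be the Euclidean unit ball of $\mathbb R^{m\times N}$. The diameter of $C$ is at most $\sqrt6$.

Draw hidden columns $j_1,\dots,j_m$ independently and uniformly. Write $s_i=x_{i,j_i}$ and $t_i=y_{i,j_i}$, with $s_0=a$ and $t_{m+1}=0$, and set
$$\phi(x,y)=\sum_{i=1}^m t_i(s_{i-1}-s_i).$$
The feasible choice $s_1=\dots=s_m=a$ makes $\phi$ vanish for every $y$. Hence
$$\mathrm{Gap}(w)\ge\Big(\sum_{i=1}^m(s_{i-1}-s_i)^2\Big)^{1/2}\ge\frac{a-s_m}{\sqrt m}.\tag{2}$$
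At position $(i,j_i)$, the field $F$ has $x$-entry $t_{i+1}-t_i$ and $y$-entry $s_i-s_{i-1}$. All its other entries are zero.

**The oracle.** The oracle works in two steps.

1. It rounds each $v\in\{s_i,t_i\}$ with $|v|<\tau$ to $\tau\,\mathrm{sign}(v)$ with probability $|v|/\tau$, and to zero otherwise. Larger entries are kept. It evaluates $F$ at the rounded values $\tilde s,\tilde t$.
2. Let $i$ be the largest index with $\tilde s_i\ne0$. If $i<m$, the $y$-entry in row $i+1$ equals $-\tilde s_i$. The oracle replaces it by $-1/\tilde s_i$ with probability $\tilde s_i^2$, and by zero otherwise.

Both steps preserve the mean, because $F$ is affine. The replaced entry has second moment $1$. Since $\tilde s_i\in[0,a]$ and $\mathbb E\tilde t_i^2\le t_i^2+\tau^2$, we have
$$\mathbb E\|g\|^2\le1+ma^2+4(1+m\tau^2)<9.$$

**A coupled run.** Consider an idealized oracle that uses the same random coins and keeps a counter $\ell$, initially zero. After rounding, it sets $\tilde s_i=\tilde t_i=0$ for every $i>\ell$.

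Beyond row $\ell$, its answer can be non-zero only in the $y$-entry of row $\ell+1$. For $\ell<m$, this happens with conditional probability $\tilde s_\ell^2$, and we then increase $\ell$ by one. In the idealized run, the columns $j_i$ with $i>\ell$ therefore remain independent and uniform given the method's history.

Let $\mathcal G$ be the event that, at each of the $n+1$ points of the idealized run, rounding alone sends all $s_i,t_i$ with $i>\ell$ to zero. Here we also apply the rounding to the output. Every row of $x$ and $y$ has norm at most one, so a uniformly chosen entry has expected absolute value at most $N^{-1/2}$. For large $N$, a union bound gives
$$\mathbb P(\mathcal G^c)\le\frac{2m(n+1)}{\tau\sqrt N}\le\frac1{8n}.$$
On $\mathcal G$ the real and idealized runs coincide, and $s_i<\tau$ for $i>\ell$. While $\ell<m$, inequality (2) then gives
$$\mathrm{Gap}(w)\ge\frac1{2m},\qquad s_\ell\le\min\{a,\mathrm{Gap}(w)+\tau\}.\tag{3}$$

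**The two cases.** Let $\ell_n$ be the final counter. If $\mathbb P(\ell_n=m)<1/2$, then (3) gives the event in (a) with probability at least $1/2-1/8$.

Otherwise, let $\Sigma$ denote the sum in (b). Each call made with $\ell<m$ increases the counter with probability at most $s_\ell^2+\tau^2$. Using (3) on $\mathcal G$ and $s_\ell^2\le1$ off $\mathcal G$, we obtain
$$\frac m2\le\mathbb E\ell_n\le2\Sigma+3n\tau^2+n\mathbb P(\mathcal G^c)\le2\Sigma+\frac14.$$
Thus $\Sigma\ge m/8$. In either case the conclusion holds on average over the hidden columns, so it holds for some fixed choice of them. ∎

The chain in $\phi$ is of the kind used for deterministic bilinear lower bounds (Ouyang and Xu, 2021). Hiding the next coordinate behind a rare event is the idea of Arjevani et al. (2023). What we add is that the probability of this event is controlled by the gap of the query.

**Corollary 2.** *(i) For every $p\in[1,2]$, every $n$ and every method, some bilinear instance satisfies*
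$$\Big(\frac1n\sum_{k=1}^n\mathbb E\,\mathrm{Gap}(w_k)^p\Big)^{1/p}\ge\frac{RG}{144}\,n^{-2/(4+p)}.$$

*(ii) Let $A,\alpha,\beta>0$. Suppose that on all instances and for all $n$, a method satisfies $\|\mathrm{Gap}(w_n)\|_{L^2}\le ARGn^{-\alpha}$ and $\mathbb E\,\mathrm{Gap}(\hat w_n)\le ARGn^{-\beta}$. Then*
$$\alpha\le1/3,\qquad\beta\le\min\{1/2,\,1-2\alpha\}.$$

*Proof.* Let $R=G=3$. For (i), take $m=\lceil n^{2/(4+p)}\rceil$. In case (a) the left side is at least $1/(6m)$. In case (b), the inequality $\min\{\Gamma^2,1/m\}\le\Gamma^pm^{p/2-1}$ gives
$$\sum_k\mathbb E\,\mathrm{Gap}(w_k)^p\ge m^{2-p/2}/8\ge nm^{-p}/8.$$
In both cases the left side is at least $1/(8m)\ge n^{-2/(4+p)}/16$.

For (ii), part (i) gives $\alpha\le1/3$. For large $n$, the choice $m=\lfloor n^\beta/(60A)\rfloor$ excludes case (a). Case (b) then gives both $m/8\le n/m$ and $m/8\le81A^2\sum_{k\le n}k^{-2\alpha}$. Letting $n\to\infty$ proves the two bounds on $\beta$. ∎

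Golowich et al. (2020) separate last and averaged iterates on smooth noiseless problems. Their result covers a restricted class of methods, and anchoring overcomes it (Yoon and Ryu, 2021).

The closest work we know is that of Fiegel et al. (2025). They obtain the $L^p$ exponent $1/(2+p)$ for matrix games with bandit feedback and players who do not communicate. That feedback model is different from ours, and Section 4 shows that their exponent can be beaten with stochastic gradients.

### 3.1 Bounded noise

The oracle in Theorem 1 occasionally returns large vectors. For $p=2$ this is not the cause of the slowdown. Let $X=Y$ be the unit ball of $\mathbb R^d$, and let the oracle differentiate
$$\phi(x,y,\xi)=\langle y,B(x-x_*)\rangle+\langle\xi^x,x\rangle+\langle\xi^y,y\rangle.\tag{4}$$
Here $B$ is symmetric, $\|B\|\le1$, $\|x_*\|\le1/2$, and $\xi^x,\xi^y$ are independent uniform unit vectors. Every sample is convex-concave, smooth and $4$-Lipschitz on $C$. This is the saddle-point counterpart of the assumptions of Defazio and Gower.

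**Theorem 3.** *There is an absolute constant $c_0$ with the following property. For all integers $n\ge1$ and $m\ge c_0\log(n+1)$, and every method, there is an instance (4) on which, with probability at least $0.99$, either*
$$\sum_{k=1}^n\mathrm{Gap}(w_k)^2\ge\frac m{4000},$$
*or all of $w_1,\dots,w_n,\hat w_n$ have gap at least $1/(12m)$.*

Taking $m$ of order $n^{1/3}$ gives $\frac1n\sum_k\mathrm{Gap}(w_k)^2=\Omega(n^{-2/3})$ with probability $0.99$. So even under bounded noise, no rate faster than $n^{-1/3}$ can hold in root mean square. Nor can it hold for all queries simultaneously with high probability.

## 4 From Momentum to Damping

We now set $R=G=1$. Like (1), our method keeps an SGD sequence and a moving average. Unlike (1), it queries the SGD sequence and pulls it towards the average:
$$\begin{aligned}
w_{k+1}&=\Pi_C\big(w_k-\eta\,(g_k+w_k-z_k+\mu w_k)\big),\\
z_{k+1}&=(1-\eta-\eta\mu)z_k+\eta w_k.
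\end{aligned}\tag{5}$$
The terms in $\mu$ anchor both sequences at the origin, as in Halpern (1967) and Ryu et al. (2019). A pull towards a moving average appears in the smoothed descent-ascent method of Zhang et al. (2020).

With anchoring alone, the usual distance estimate bounds the effect of noise by $\sqrt{\eta/\mu}$, which leads to the rate $n^{-1/4}$. We show that the pull reduces this term to $\sqrt\eta$, up to a logarithm.

**Theorem 4.** *Fix $\alpha\in[1/4,1/3]$. Run (5) from $w_1=z_1=0$ in consecutive stages of lengths $T=1,2,4,\dots$, without resetting either sequence. In the stage of length $T$, use*
$$\eta=\frac1{4\lceil T^{2\alpha}\rceil},\qquad\mu=\min\Big\{1,\frac8{\eta T}\Big\}.$$
*Let $\hat w_n$ be the average of the query points in the last completed stage. Then, on every instance and for all $n\ge1$,*
$$\|\mathrm{Gap}(w_n)\|_{L^2}=O\big(n^{-\alpha}\log(n+1)\big),\qquad\|\mathrm{Gap}(\hat w_n)\|_{L^2}=O\big(n^{-(1-2\alpha)}\big).$$

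The choice $\alpha=1/3$ matches both lower bounds up to the logarithm. Varying $\alpha$ traces the whole frontier in Corollary 2(ii).

Cai et al. (2022) obtain an $n^{-1/3}$ residual rate with a stochastic Halpern iteration. They need a mean-square Lipschitz oracle that can be evaluated at two points with the same sample. Chen and Luo (2024) obtain nearly $n^{-1/2}$ for the gradient norm of a smooth problem, but their guarantee concerns the output. Theorem 4 covers every query, and it needs neither smoothness nor repeated samples.

### 4.1 Convergence in mean

For $p<2$, a method can gain by making its less accurate queries rarely and at random times. This conversion is due to Fiegel et al. (2025). Applied to averaged SGD, whose queries may have constant gap, it gives $n^{-1/(2+p)}$. Applied to Theorem 4, it gives the optimal exponent.

**Corollary 5.** *For every $p\in[1,2]$ there is a method whose query points satisfy*
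$$\|\mathrm{Gap}(w_n)\|_{L^p}=O\big(n^{-2/(4+p)}\log(n+1)\big)\quad\text{for all }n.$$

*Proof.* Run the method of Theorem 4 with $\alpha=1/4$. Place its $t$-th query at an independent, uniformly random position in a block of $\lceil t^{p/4}\rceil$ calls. Make the other calls of the block at $\hat w_{t-1}$, with $\hat w_0=0$, and ignore their answers. Every call in block $t$ then has
$$\mathbb E\,\mathrm{Gap}^p=O\big(t^{-p/4}\cdot t^{-p/4}\log^p(t+1)+t^{-p/2}\big).$$
The $n$-th call lies in a block with $t=\Theta(n^{4/(4+p)})$, which gives the claim. ∎

This variant discards most of its samples. Its purpose is to show that the exponent in Corollary 2(i) is sharp.

## 5 Conclusion

Momentum replaces averaging at no cost in rate for convex minimization. For stochastic saddle-point problems no method does, and the best exponents at the query points are $2/5$ in mean and $1/3$ in root mean square.

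Our upper and lower bounds differ by a logarithm, and our hard instances use noise and high dimension. We have not determined the optimal exponent for exact subgradients, or for $p<2$ under uniformly bounded noise.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- X. Cai, C. Song, C. Guzmán, J. Diakonikolas. Stochastic Halpern iteration with variance reduction for stochastic monotone inclusions. *NeurIPS*, 2022.
- L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 2024.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.
- A. Defazio, R. M. Gower. The power of factorial powers: New parameter settings for (stochastic) optimization. arXiv:2006.01244, 2020.
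- C. Fiegel, P. Ménard, T. Kozuno, M. Valko, V. Perchet. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025.
- N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT*, 2020.
- B. Halpern. Fixed points of nonexpanding maps. *Bull. AMS*, 1967.
- P. Jain, D. Nagaraj, P. Netrapalli. Making the last iterate of SGD information theoretically optimal. *COLT*, 2019.
- A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
- Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.*, 2009.
- Y. Nesterov, V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *JOTA*, 2015.
- Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.
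- R. T. Rockafellar. Monotone operators associated with saddle-functions and minimax problems. *Proc. Sympos. Pure Math.*, 1970.
- E. Ryu, K. Yuan, W. Yin. ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems. arXiv:1905.10899, 2019.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. *ICML*, 2013.
- G. Szegő. *Orthogonal Polynomials*, 4th edition. AMS, 1975.
- T. Yoon, E. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.
- J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. *NeurIPS*, 2020.

## Appendix A. Proof of Theorem 3: Bounded Noise

We first express the method's residuals as polynomials in $B$. We then show that small gaps force these polynomials to be close to ones of low degree, and that low degree limits the accuracy.

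**The instance.** Let $\nu$ be the uniform probability measure on $[-1,1]$. Let $D$ be diagonal, with entries $\lambda_1,\dots,\lambda_d$ equally spaced across $[-1,1]$. Define
$$\omega(s)^2=\frac m{9(1+m^2s^2)},\qquad x^0_i=\frac{\omega(\lambda_i)}{\sqrt d}.$$
Since $\int\omega^2d\nu\le\pi/18<1/4$, we have $\|x^0\|\le1/2$ for large $d$. Draw a Haar orthogonal matrix $U$, and set $B=U^\top DU$ and $x_*=U^\top x^0$. It suffices to prove the theorem for this random instance, and then fix a suitable $U$.

Put $N=2n+1$, and list $x_1,y_1,\dots,x_n,y_n,\hat x_n$ as $v_1,\dots,v_N$. Let $\chi_j=1$ for odd $j$ and $\chi_j=0$ for even $j$. Up to signs, the answers are
$$\gamma_j=r_j+\xi_j,\qquad r_j=B(v_j-\chi_jx_*),$$
where the $\xi_j$ are independent uniform unit vectors and $\gamma_N$ is unused. Direct maximization gives
$$\mathrm{Gap}(x,y)=\|B(x-x_*)\|+\|By\|+\langle By,x_*\rangle\ge\|B(x-x_*)\|+\tfrac12\|By\|.$$
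Consequently
$$E:=\sum_{j=1}^N\|r_j\|^2\le4\sum_{k=1}^n\mathrm{Gap}(w_k)^2+\frac94.\tag{6}$$

**Reduction to polynomials.** We use rotation invariance, in the spirit of Chewi et al. (2023). The rotated noise vectors $U\xi_j$ are independent of $U$. Condition on them and on the method's random seed. The run then accesses $U$ only through adaptively chosen products with $U$ and $U^\top$.

At any time, these products determine $U$ on the span $S$ of the earlier queries and answers. Its restriction to $S^\perp$ is conditionally a uniform isometry onto $(US)^\perp$. The image of the component of $v_j$ in $S^\perp$ may therefore be generated as a multiple of the projection of a fresh uniform unit vector $\zeta_j$ onto $(US)^\perp$.

From now on we multiply all vectors by $U$ and keep their names. The vectors $\xi_j,\zeta_j$ are all independent, and by induction
$$v_j\in\operatorname{span}(\gamma_1,\dots,\gamma_{j-1},\zeta_1,\dots,\zeta_j).$$
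Collect the coefficients of the $\gamma_l$ in a strictly lower triangular $N\times N$ matrix $K$, which may depend on all the randomness. Define
$$Q(s)=(I-sK)^{-1},\qquad P_j(s)=(Q(s)\chi)_j.$$
Their entries are polynomials of degree less than $N$. Solving the recursion gives
$$r_j=\sum_l(Q-I)_{jl}(D)\,\xi_l-DP_j(D)x^0+\sum_l f_{jl}(D)\zeta_l,\tag{7}$$
for some polynomials $f_{jl}$ of degree at most $N$.

Consider the Gram matrix of the finitely many vectors $D^ix^0$, $D^i\xi_l$ and $D^i\zeta_l$ with $0\le i\le N$. As $d\to\infty$, it converges in probability to a block diagonal matrix. The blocks are the moment matrices of $\omega^2\nu$ and $\nu$, which are positive definite.

Fix $d$ so large that the Gram matrix dominates half of its limit with probability at least $0.99$. On this event, whatever the value of $K$, equation (7) gives
$$E\ge\frac12\int\|Q(s)-I\|_F^2\,d\nu,\qquad\|r_j\|^2\ge\frac12\int s^2P_j(s)^2\omega(s)^2\,d\nu.\tag{8}$$

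**Small gaps imply low effective degree.** By (8), there is a real $s_0$ with $|s_0|\ge1/2$ such that $Z=Q(s_0)-I$ satisfies $\|Z\|_F^2\le4E$. The matrix $Z$ is strictly lower triangular, and $s_0K=Z(I+Z)^{-1}$. Therefore
$$Q(s)=(I+Z)\big(I+(1-s/s_0)Z\big)^{-1}.$$

We now use a finite-dimensional form of Carleman's resolvent inequality. For a strictly triangular complex matrix $W$, the singular values $\sigma_i$ of $I+W$ have product one and satisfy $\sum_i\sigma_i^2=N+\|W\|_F^2$. Thus
$$\sum_i(\sigma_i^2-1-\log\sigma_i^2)=\|W\|_F^2.$$
Every term is non-negative, so $\|(I+W)^{-1}\|\le\exp((1+\|W\|_F^2)/2)$.

For complex $s$ with $|s|=2$, we have $|1-s/s_0|\le5$. It follows that
$$|P_j(s)|\le\sqrt N(1+2\sqrt E)\,e^{1/2+50E}\le4\sqrt N\,e^{51E}.$$
Let $j$ be odd, and let $f$ be the Taylor polynomial of $P_j$ at zero of degree $L=\lfloor m/6\rfloor-1$. Then $f(0)=1$, and Cauchy's estimates give
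$$\max_{[-1,1]}|P_j-f|\le4\sqrt N\,e^{51E}2^{-L}.$$
Suppose that $\sum_k\mathrm{Gap}(w_k)^2<m/4000$. Then (6) gives $51E\le0.051m+115$, while $2^{-L}\le4e^{-0.115m}$. For a sufficiently large absolute constant $c_0$, we conclude that
$$\max_{[-1,1]}|P_j-f|\le\frac1{2\sqrt m}.\tag{9}$$

**Low degree limits the accuracy.** For $i\ge1$, the Legendre polynomials satisfy $\mathrm{Leg}_i(s)^2\le2/(\pi i\sqrt{1-s^2})$ on $(-1,1)$ (Szegő, 1975, Theorem 7.3.3). Expand $f$ in the $\nu$-orthonormal basis $\sqrt{2i+1}\,\mathrm{Leg}_i$. For $|s|\le1/2$, Cauchy–Schwarz gives
$$f(s)^2\le3(L+1)\int f^2d\nu\le\frac m2\int f^2d\nu.$$
At $s=0$ this shows that $\int f^2d\nu\ge2/m$. It also shows that the interval $|s|<1/m$, which has measure $1/m$, carries at most half of the integral. With (9) and the triangle inequality,
$$\int_{|s|\ge1/m}P_j^2\,d\nu\ge\frac1{4m}.$$
On this set $s^2\omega(s)^2\ge1/(18m)$. By (8), $\|r_j\|^2\ge1/(144m^2)$ for every odd $j$. Hence every query and the output have gap at least $1/(12m)$. ∎

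## Appendix B. Convergence of the Damped Method

Let $M=\partial_x\phi\times\partial_y(-\phi)$, with subdifferentials taken relative to $X$ and $Y$. This operator has domain $C$ and is maximal monotone (Rockafellar, 1970). For $\gamma\in M(w)$ and $w'\in C$,
$$\phi(x,y')-\phi(x',y)\le\langle\gamma,w-w'\rangle,\tag{10}$$
so $\mathrm{Gap}(w)\le\|\gamma\|$. Since $\|F\|\le1$, the function $\phi$ is $1$-Lipschitz in each variable, and the gap is $\sqrt2$-Lipschitz.

For a pair $u=(w,z)\in C\times C$, put $w_\circ=(I+M)^{-1}z$ and define
$$\mathrm{res}(u)=\|w-w_\circ\|+\|z-w_\circ\|\le2.$$
Because $z-w_\circ\in M(w_\circ)$, we have
$$\mathrm{Gap}(w)\le\sqrt2\,\mathrm{res}(u).\tag{11}$$

Fix $\mu\in(0,1]$ and $\eta=1/(4h)$, where $h$ is a positive integer. Write $q(u)=w-z$ and
$$\mathcal M(u)=\big(M(w)+q(u),\,-q(u)\big)+\mu u.$$
This is a maximal monotone operator plus a monotone linear map, so it is maximal monotone. For $\gamma\in\mathcal M(u)$ and $\gamma'\in\mathcal M(u')$,
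$$\langle\gamma-\gamma',u-u'\rangle\ge\|q(u-u')\|^2+\mu\|u-u'\|^2.\tag{12}$$

In (5), $z_{k+1}$ is a convex combination of $z_k$, $w_k$ and $0$. The method can therefore be written as
$$u_{k+1}=\Pi_{C\times C}(u_k-\eta\hat g_k),\qquad\hat g_k=\big(g_k+q(u_k),\,-q(u_k)\big)+\mu u_k.$$
The conditional mean of $\hat g_k$ lies in $\mathcal M(u_k)$, and its conditional second moment is at most $(1+2\sqrt2)^2<16$.

We compare the method with the noiseless map $J=(I+\eta\mathcal M)^{-1}$, which has three properties.

- By (12), it is a contraction with factor $\theta=1/(1+\eta\mu)$.
- It preserves $C\times C$, because $(w^+,z^+)=J(w,z)$ satisfies $w^+\in C$ and $(1+\eta+\eta\mu)z^+=z+\eta w^+$.
- On $C\times C$ it satisfies $\|Ju-u\|\le4\eta$, because $\mathcal M(u)$ has an element of norm at most $4$.

Our first lemma shows that the displacement over $h$ noiseless steps measures the residual. In particular, the damping excludes large periodic orbits.

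**Lemma 6.** *For $u\in C\times C$ and $\psi=\|J^hu-u\|$,*
$$\mathrm{res}(u)\le35\psi+7\mu,\qquad\psi\le3\,\mathrm{res}(u)+\mu.$$

*Proof.* In this proof, write $(w_k,z_k)=J^ku$ and $w_\circ=(I+M)^{-1}z_0$. Set
$$a_k=\|w_k-w_\circ\|,\qquad b_k=\|z_k-z_0\|,\qquad b_\circ=\|w_\circ-z_0\|.$$
Let $\bar a$ and $\bar b$ be the maxima of $a_k$ and $b_k$ over $0\le k\le h$. With $\gamma_\circ=z_0-w_\circ\in M(w_\circ)$ and some $\gamma_{k+1}\in M(w_{k+1})$, the definition of $J$ reads
$$\begin{aligned}
(1+\eta)(w_{k+1}-w_\circ)+\eta(\gamma_{k+1}-\gamma_\circ)&=w_k-w_\circ+\eta(z_{k+1}-z_0-\mu w_{k+1}),\\
(1+\eta)(z_{k+1}-z_0)&=z_k-z_0+\eta(w_{k+1}-z_0-\mu z_{k+1}).
\end{aligned}$$
By monotonicity, the first line gives $(1+\eta)a_{k+1}\le a_k+\eta(b_{k+1}+\mu)$. Put $\kappa_k=1-(1+\eta)^{-k}$. Unrolling both recursions gives, for $k\le h$,
$$a_k\le(1-\kappa_k)a_0+\kappa_k(\bar b+\mu),\qquad|b_k-\kappa_kb_\circ|\le\kappa_k(\bar a+\mu).\tag{13}$$
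Here $\kappa_k\le1/4$ and $\kappa_h\ge1/5$.

Let $\delta=\mu+5\psi$. Since $a_0-a_h\le\psi$, the first inequality in (13) gives $a_0\le\bar b+\delta$, and then $\bar a\le\bar b+\delta$. Since $b_h\le\psi$, the second gives $b_\circ\le\bar a+\delta\le\bar b+2\delta$. Therefore
$$\bar b\le\tfrac14(b_\circ+\bar a+\mu)\le\tfrac12\bar b+\delta.$$
Thus $\bar b\le2\delta$, and $\mathrm{res}(u)=a_0+b_\circ\le7\delta$.

Conversely, (13) gives $\bar a\le a_0+(\bar b+\mu)/4$ and $\bar b\le(b_\circ+\bar a+\mu)/4$. Adding these yields $\bar a+\bar b\le(4a_0+b_\circ+2\mu)/3$. The second claim follows from $\psi\le a_0+\bar a+\bar b$. ∎

**Lemma 7.** *Run (5) with fixed parameters. Fix a time $s$, and let $v_k=J^{k-s}u_s$. For every $t\ge s$,*
$$\mathbb E\|u_t-v_t\|^2+2\eta\sum_{k=s}^{t-1}\mathbb E\|q(u_k-v_{k+1})\|^2\le16\eta^2(t-s).$$

*Proof.* Write $v_k=v_{k+1}+\eta\gamma_{k+1}$ with $\gamma_{k+1}\in\mathcal M(v_{k+1})$. Non-expansiveness of the projection and expansion of the squares give
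$$\begin{aligned}
\|u_{k+1}-v_{k+1}\|^2&\le\|u_k-v_{k+1}\|^2-2\eta\langle\hat g_k,u_k-v_{k+1}\rangle+\eta^2\|\hat g_k\|^2,\\
\|u_k-v_{k+1}\|^2&\le\|u_k-v_k\|^2+2\eta\langle\gamma_{k+1},u_k-v_{k+1}\rangle.
\end{aligned}$$
The point $v_{k+1}$ is determined by $u_s$. Add the two inequalities, take expectations, apply (12) and telescope. ∎

The next lemma turns this bound on a sum into a bound at each step. We restart the comparison at times closer and closer to the target, adapting the last-iterate arguments of Shamir and Zhang (2013) and Jain et al. (2019).

**Lemma 8.** *Run (5) with fixed parameters from a possibly random $u_0\in C\times C$. Let $\varepsilon=\sqrt\eta+\mu$. For every $t\ge0$,*
$$\|\mathrm{res}(u_t)\|_{L^2}\le105\,\theta^t\|\mathrm{res}(u_0)\|_{L^2}+O\big(\varepsilon\log(t+2)\big).$$

*Proof.* For the analysis, continue the run indefinitely with the same parameters. Put $\psi_k=\|u_{k+h}-u_k\|_{L^2}$. By Lemma 7, $\psi_k$ differs from $\|J^hu_k-u_k\|_{L^2}$ by at most $4\eta\sqrt h=2\sqrt\eta$. By Lemma 6, it is therefore enough to prove
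$$\psi_t\le\theta^t\psi_0+O\big(\varepsilon\log(t+2)\big).\tag{14}$$

Fix $s\le t$, and let $v_k=J^{k-s}u_s$. Define
$$\Delta_k=u_k-v_k,\qquad e_k=\|\Delta_{k+h}-\Delta_k\|_{L^2},\qquad d_k=\|q(u_k-v_{k+1})\|_{L^2}.$$
Since $J$ contracts by the factor $\theta$, for $k\ge s$ we have
$$\psi_k\le\|v_{k+h}-v_k\|_{L^2}+e_k\le\theta^{k-s}\psi_s+2\sqrt\eta+e_k.\tag{15}$$

**Short intervals.** If $t-s\le h$, Lemma 7 gives $e_t\le8\eta\sqrt{2h}=O(\varepsilon)$.

**Long intervals.** Suppose that $\ell=t-s>h$. The $z$-part of $\Delta_{j+1}-\Delta_j$ equals $\eta q(u_j-v_{j+1})$ plus a vector of norm at most $\eta\mu$. Also $\|q(\Delta_j)\|_{L^2}\le d_j+6\eta$, because $\|v_{j+1}-v_j\|\le4\eta$. Every pair satisfies $\|(w,z)\|\le\sqrt2\|z\|+\|w-z\|$, so
$$e_k\le\sqrt2\,\eta\sum_{j=k}^{k+h-1}d_j+\mu+d_k+d_{k+h}+12\eta.$$
Lemma 7 and Cauchy–Schwarz give $\sum_{j=s}^{t+h}d_j\le2\ell\sqrt{8\eta}$. Since $\eta h=1/4$, the average of $e_k$ over the integers in $[s+\ell/2,t]$ is $O(\varepsilon)$. By (15), some deterministic index $k$ with $0\le t-k\le\ell/2$ satisfies
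$$\psi_k\le\theta^{k-s}\psi_s+O(\varepsilon).$$

Start from $s=0$, and repeatedly replace $s$ by this $k$. After $O(\log(t+2))$ replacements the remaining interval is short, and (15) applies with $k=t$. Chaining these inequalities proves (14). ∎

### B.1 Proof of Theorem 4

**Query points.** In the stage of length $T=2^j$, we have $\varepsilon=O(T^{-\alpha})$, because $\alpha\le1/3$. For $T>2^{18}$ we also have $\eta\mu=8/T$, and so
$$105\,\theta^T\le105\,(5/4)^{-32}<1/4.$$
Let $\rho_j$ be the $L^2$ norm of the residual at the start of stage $j$. For $j>18$, Lemma 8 gives
$$\rho_{j+1}\le\rho_j/4+O\big((j+1)2^{-\alpha j}\big).$$
Since $\rho_j\le2$ always, induction yields $\rho_j=O((j+1)2^{-\alpha j})$. Stage $j$ consists of the queries $2^j\le n<2^{j+1}$. Applying Lemma 8 within that stage, followed by (11), proves the first bound.

**Output.** Consider a completed stage of length $T$, with average query point $\bar w$. For $w'\in C$, let $u'=(w',w')$. The optimality condition of the projection gives
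$$\langle\hat g_k,u_k-u'\rangle\le\frac{\|u_k-u'\|^2-\|u_{k+1}-u'\|^2}{2\eta}+V_k,\qquad V_k=\langle\hat g_k,u_k-u_{k+1}\rangle.$$
The left side is at least $\langle g_k,w_k-w'\rangle-2\mu$. Write $\delta_k=g_k-F(w_k)$. Summing over the stage and using (10) with Jensen's inequality, we obtain
$$T\,\mathrm{Gap}(\bar w)\le\frac1\eta+2\mu T+\sum_kV_k+\Big\|\sum_k\delta_k\Big\|+\Big|\sum_k\langle\delta_k,w_k\rangle\Big|.$$
The last two sums are martingales, each with $L^2$ norm at most $\sqrt T$.

Moreover, $0\le V_k\le\min\{\eta\|\hat g_k\|^2,\sqrt2\|\hat g_k\|\}$. Hence $V_k$ has conditional mean at most $16\eta$ and conditional second moment at most $32$. This gives $\|\sum_kV_k\|_{L^2}\le16\eta T+\sqrt{32T}$. Altogether,
$$\|\mathrm{Gap}(\bar w)\|_{L^2}\le\frac1{\eta T}+2\mu+16\eta+\frac8{\sqrt T}=O\big(T^{-(1-2\alpha)}\big),$$
where the last step uses $\alpha\ge1/4$. After $n$ calls, the last completed stage has $T\ge n/4$. This proves the second bound. ∎
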